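# Straggler-Optimal Block Mirror Descent via an Adaptive Asynchronous Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning dynamics are mirror descent on a convex potential whose blocks belong to different agents. If the potential is smooth relative to the mirror map and all agents update together, the error after $t$ steps is $O(1/t)$. We ask what is achievable when an adversary decides who updates when. For potentials that are smooth relative to the entropy, we determine the minimax rate of *every* schedule up to logarithmic factors. It is $1/\Lambda_t$, where $\Lambda_t$ is the value of an explicit interval covering program. Our algorithm, BMD-AAC, attains this rate with unbounded delays, without knowing the schedule and without making any agent wait. It weights its observations by a virtual clock computed from a ledger of agent identifiers. The matching lower bound holds even for centralized randomized algorithms that know the schedule and suffer no delay.

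## 1 Introduction

Multiplicative weights in convex potential games and proportional response in markets have a common form. Each agent owns one block of a variable and takes mirror descent steps on a shared potential. The gradient of the potential need not be Lipschitz, and the appropriate hypothesis is *relative smoothness* [2, 3, 4]. Under it, synchronous updates converge at rate $O(1/t)$. Rates are also known when the updating block is drawn at random [5, 6, 7].

Real agents follow neither pattern. Some are slow, some disappear for long periods, and all act on old information. Kolumbus, Levy and Nisan [8] proved that proportional response converges under adversarial activations with bounded gaps. They left open both the rate and the effect of message delays. For general relatively smooth potentials, we know of no rate under adversarial schedules except the one obtained by imposing a barrier and simulating the synchronous method. A barrier lets one negligible agent set the pace for everyone. This leads to our question: *what is the best rate that a given schedule permits, and can it be reached without knowing the schedule?*

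Our starting point is an idea of Xiong, Yan, Wang and Li [1] from decentralized SGD. Their Pathsearch routine does not assume a bound on staleness. It keeps a ledger of the workers that have taken part and advances a virtual iteration counter as the ledger fills. Time is thus measured by who has reported, using identifiers alone. We make the ledger fractional, so that it also learns how much each agent is worth waiting for. Its contents then certify that no algorithm could have done much better. Our contributions are as follows.

- We define a covering number $\Lambda_t$ of the schedule and prove that BMD-AAC has error $O(\log^2 n\,\log(dt)/\Lambda_t)$ with $n$ agents and blocks of dimension $d$. This holds for all schedules and all $t$ at once (Theorem 1).
- We prove an $\Omega(1/\Lambda_t)$ lower bound for every schedule, already when $d$ is polynomial in $n$ and $t$ (Theorem 2). In that regime, delays, decentralized updates and ignorance of the schedule together cost only logarithmic factors.
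- For arbitrary Bregman geometries, we obtain an $O(1/t)$ rate in which each agent's delay multiplies only its own share of the initial distance (Theorem 3).
- For linear Fisher markets, we obtain a variant of proportional response with an explicit rate under delays. The rate depends on the budget-weighted mean of the buyers' response times, where a barrier pays the maximum (Corollary 2).

## 2 Background

**Notation.** We write $[t]=\{1,\dots,t\}$. For a sequence $\beta$ and a set of steps $I$, we write $\beta(I)=\sum_{s\in I}\beta_s$. Let
$$\mathrm{KL}(u,x)=\sum_j\Big(u_j\ln\frac{u_j}{x_j}-u_j+x_j\Big),\qquad D_f(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle .$$

There are $n\ge2$ agents with weights $B_i>0$ that sum to one. Agent $i$ controls a block in $X_i=\{x_i\in\mathbb R^d_{\ge0}:\sum_jx_{ij}=B_i\}$. The goal is to minimize a convex function $f$ over $X=\prod_iX_i$. We denote a minimizer by $x^*$ and the minimum by $f^*$.

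A *schedule* partitions the steps $1,2,\dots$ into consecutive intervals $I_{i,1},I_{i,2},\dots$, separately for each agent $i$. The agent must hold one value $x_{i,k}$ throughout $I_{i,k}$. The resulting profile at step $s$ is $x(s)$, and feedback is generated at $x(s)$. At a horizon $t$, the agents report an estimate $\hat x(t)\in X$ computed from the feedback of steps $1,\dots,t$.

Let $\mathcal I_i$ be the family of agent $i$'s intervals, truncated to $[t]$. Intervals of different agents count as different objects. A *fractional cover* assigns weights $y_I\ge0$ to the intervals so that $\sum_{I\ni s}y_I\ge1$ for every $s\in[t]$. The *covering number* of the schedule is
$$\Lambda_t=\min_{y\text{ fractional cover}}\ \max_{i\in[n]}\ \frac1{B_i}\sum_{I\in\mathcal I_i}y_I .\tag{1}$$
It is small when the horizon can be covered by a few intervals of heavy agents. Taking $y_I=B_i$ for $I\in\mathcal I_i$ shows that $\Lambda_t\le t$.

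## 3 BMD-AAC

A single gradient can misrepresent what happened during a long interval, because the other agents kept moving. We therefore let each agent respond to a weighted sum of its partial gradients over the interval. The weights $\alpha_s\ge0$ are common to all agents. We call them the *clock* and put $A_t=\alpha([t])$.

To absorb delays, each agent alternates between two copies of its block. One copy is in play while the other is being updated.

**Algorithm 1: Block Mirror Descent with an Adaptive Asynchronous Clock (BMD-AAC)**

1. Set $x_{i,1}=x_{i,2}=\bar x_i:=(B_i/d,\dots,B_i/d)$.
2. At step $s$, obtain $\alpha_s$ from Coversearch (Section 5).
3. When $I_{i,k}$ ends, agent $i$ forms
$$m_{i,k}=\alpha(I_{i,k}),\qquad c_{i,k}=\max_{l\le k}m_{i,l},\qquad G_{i,k}=\sum_{s\in I_{i,k}}\alpha_s\nabla_if(x(s)).$$
4. During $I_{i,k+1}$ it computes, with $\gamma_k=(k+1)^{-2}$,
$$z_{i,k}=\arg\min_{z\in X_i}\big\{\langle G_{i,k},z\rangle+c_{i,k}\mathrm{KL}(z,x_{i,k})\big\},\qquad x_{i,k+2}=(1-\gamma_k)z_{i,k}+\gamma_k\bar x_i .$$
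5. At horizon $t$, it applies steps 3 and 4 to its last interval, truncated at $t$, and reports $\hat x_i(t)=A_t^{-1}\sum_km_{i,k}z_{i,k}$.

The minimizer $z_{i,k}$ is proportional to $x_{i,k}\exp(-G_{i,k}/c_{i,k})$. Our clock has $\alpha_1>0$, so $c_{i,k}>0$.

Two matters remain. Section 4 states how fast this method converges and why nothing is substantially faster. Section 5 explains how to run the clock without seeing the future.

## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 1 (Relative Smoothness).** The function $f$ is convex and continuous on $X$. At every $x\in X$ with positive entries it is differentiable, and $D_f(u,x)\le\mathrm{KL}(u,x)$ for all $u\in X$.

**Assumption 2 (Arbitrary Schedule).** Intervals may have any length, including infinite length, and may be chosen adaptively. At step $s$, the identifiers of the agents that start a new interval are announced.

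**Assumption 3 (Delayed Feedback).** Agent $i$ receives the accumulated partial gradient $G_{i,k}$. It cannot act on this information before the start of $I_{i,k+2}$.

A smoothness constant other than one is handled by rescaling $f$. In Assumption 3, the interval $I_{i,k+1}$ represents the time needed for feedback to arrive, for the agent to compute, and for its new block to take effect. Blocks are replaced atomically.

This model restricts how often agents can *act*. It does not charge for accumulating feedback. That is natural when $f(x)=F(\sum_iM_ix_i)$, as in markets and in learning with partitioned features. There a server keeps one running sum of $\alpha_s\nabla F$, and agent $i$ applies $M_i^\top$ once per update.

### 4.2 Convergence Analysis for BMD-AAC

**Theorem 1.** *Under Assumptions 1–3, for every schedule and every $t\ge1$,*
$$f(\hat x(t))-f^*+\frac1{A_t}\sum_{s\le t}\alpha_sD_f(x^*,x(s))\ \le\ \varepsilon_t:=\frac{4e\,(1+\ln n)\,\ln(n+1)\,\ln(2dt^2)}{\Lambda_t}.$$

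**Remark 1.** Both terms on the left are nonnegative. The first is the error of the report. The second controls the profiles that were actually played.

The covering number is easy to bound. Let $T_i$ be the length of the longest interval in $\mathcal I_i$. Let $K_t$ be the largest number of disjoint windows in $[t]$ in each of which every agent starts a new interval. Up to a constant factor, $K_t$ is the number of rounds that a barrier completes.

**Corollary 1.** *For every nonzero $\beta\in\mathbb R^t_{\ge0}$,*
$$\Lambda_t\ \ge\ \frac{\beta([t])}{\sum_iB_i\max_{I\in\mathcal I_i}\beta(I)}.\tag{2}$$
*In particular $\Lambda_t\ge\max\{K_t,\ t/\sum_iB_iT_i\}$, and so*
$$\varepsilon_t=O\big(\log^2n\,\log(2dt)\big)\cdot\min\Big\{\frac1{K_t},\ \frac{\sum_iB_iT_i}{t}\Big\}.$$
*If all intervals in $\mathcal I_i$ have length exactly $T_i$ for every $i$, then $\Lambda_t=t/\sum_iB_iT_i$.*

The next result shows that $\Lambda_t$ is the correct quantity on each individual schedule.

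**Theorem 2.** *Fix the weights, a horizon $t$, a schedule, and $d\ge2^{11}n^3t^4$. Consider any randomized algorithm that holds each block constant on each of its intervals. The algorithm may be centralized, may know the schedule, and may use $f(x(r))$ and $\nabla f(x(r))$ for all $r<s$ when choosing $x(s)$. There is an $f$ satisfying Assumption 1 for which*
$$\mathbb E[f(\hat x(t))]-f^*\ \ge\ \frac1{512\,\Lambda_t}.$$

**Remark 2.** The proof places a chain of hidden coordinates along each cover of $[t]$. One link can be found only after the owner of the previous link has changed its block. The budgets $B_i$ limit how many chains fit, and this packing constraint is program (1).

When the delays are bounded in advance, the geometry can be arbitrary.

**Theorem 3.** *Let the $X_i$ be closed convex sets with Bregman divergences $D_i$. Let $f$ be convex with $D_f\le\sum_iD_i$. Assume that all mirror steps have solutions at which $f$ and the mirror maps are differentiable. Fix quotas $c_i>0$ and any clock with $A_t>0$ and $\alpha(I)\le c_i$ for all $I\in\mathcal I_i$. Run Algorithm 1 with $D_i$ in place of $\mathrm{KL}$, with $c_{i,k}=c_i$ and $\gamma_k=0$, and with both copies started at $x^0$. Then for every feasible $u$,*
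$$f(\hat x(t))-f(u)\le\frac2{A_t}\sum_ic_iD_i(u_i,x_i^0).$$
*In particular, $\alpha_s=1$ and $c_i=T_i$ give the bound $\frac2t\sum_iT_iD_i(u_i,x^0_i)$.*

## 5 Realization of BMD-AAC

**Intuition.** Appendix A.1 shows that, for any clock, the error is at most a logarithm times
$$\frac1{A_t}\sum_iB_i\max_{I\in\mathcal I_i}\alpha(I).\tag{3}$$
Advancing the clock raises the denominator. It also raises the cost of each agent whose current interval already has record clock length. The clock should therefore slow down for heavy stragglers and run past light ones.

**Realization.** The ledger spreads one unit of weight over the currently open intervals. An interval's weight can be read as the degree to which the clock is waiting for its owner. When the owner reports, that weight is released and added to the owner's record. The clock then advances until the released weight has been redistributed. An agent with a large record relative to $B_i$ absorbs weight slowly, so it is allowed longer absences.

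**Coversearch.** Let $q=1+\ln n$. The ledger stores three numbers per agent, all initially zero: a record $L_i$, a weight $y_i$, and an age $m_i$. Define
$$\Phi_i(y)=\int_0^y\frac{(L_i+r)^{q-1}}{B_i^{\,q}\,(r+1/n)}\,dr .$$
This is a continuous increasing bijection of $[0,\infty)$.

**Algorithm 2: Coversearch at step $s$**

1. For each agent $i$ that starts a new interval, set $L_i\leftarrow L_i+y_i$ and then $y_i\leftarrow0$, $m_i\leftarrow0$.
2. Find the unique $\alpha_s\ge0$ with $\sum_i\Phi_i^{-1}(m_i+\alpha_s)=1$.
3. For every $i$, set $m_i\leftarrow m_i+\alpha_s$ and $y_i\leftarrow\Phi_i^{-1}(m_i)$.

After line 1 we have $m_i=\Phi_i(y_i)$ and $\sum_iy_i\le1$, so line 2 has a solution. The routine uses only identifiers, the weights $B_i$, and $O(n)$ stored reals. Anyone who hears the identifiers can replicate it.

**Proposition 1.** *For every schedule and every $t$, Coversearch makes (3) at most $2e\,q\ln(n+1)/\Lambda_t$.*

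By (2), no clock makes (3) smaller than $1/\Lambda_t$, even with hindsight.

**Example.** Let $B_i=1/n$. During the first $n$ steps, agent 1 stays in one interval while all others update at every step. Then nobody updates for $n^2$ steps. At the end, $K_t=1$ and $t/\sum_iB_iT_i\le2$. Neither counting full rounds nor counting steps guarantees any progress. However, taking $\beta$ in (2) to be the indicator of $[n]$ gives $\Lambda_t\ge n/2$. BMD-AAC therefore has error $\tilde O(1/n)$.

## 6 Application to Fisher Markets

In a linear Fisher market, buyer $i$ has budget $B_i$ and values good $j\in[d]$ at $a_{ij}>0$. It bids $x_{ij}$, and the price of good $j$ is $p_j=\sum_ix_{ij}$. The equilibrium bids are the minimizers of Shmyrev's potential [2, 9],
$$f(x)=\sum_jp_j\ln p_j-\sum_{i,j}x_{ij}\ln a_{ij}.$$
Here $D_f(x',x)=\mathrm{KL}(p',p)$, which is at most $\mathrm{KL}(x',x)$ by the log-sum inequality. So Assumption 1 holds.

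The mirror step in Algorithm 1 multiplies the bid on good $j$ by $(a_{ij}/\bar p_j)^{m_{i,k}/c_{i,k}}$ and renormalizes. Here $\bar p_j$ is the $\alpha$-weighted geometric mean of the price over $I_{i,k}$. With exponent one, this is proportional response to that mean price. Theorem 1 gives the following directly.

**Corollary 2.** *Let $p^*$ be the equilibrium prices. Under every schedule, with delays as in Assumption 3,*
$$f(\hat x(t))-f^*+\frac1{A_t}\sum_{s\le t}\alpha_s\,\mathrm{KL}(p^*,p(s))\ \le\ \varepsilon_t=\tilde O\Big(\frac{\sum_iB_iT_i}{t}\Big).$$

The bound does not depend on the valuations. It gives a rate and tolerance of delays, the two properties asked about in [8], for a modified dynamics and in an averaged sense. We make no claim about unmodified proportional response. Theorem 2 concerns the whole class of Assumption 1, and markets may admit faster methods.

## 7 Related Work

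***Block methods under relative smoothness.*** The synchronous $O(1/t)$ rate is due to [2, 3, 4]. The convex rates in [5, 6, 7] require random block selection. Cyclic Bregman methods have been analyzed through stationarity and Łojasiewicz inequalities [10]. Rates for cyclic and asynchronous coordinate descent [11, 12] use Lipschitz gradients, as does the amortized analysis of asynchronous price dynamics [13] in a local form. Theorem 3 needs no norm and no triangle-type inequality for the divergence.

***Schedule-dependent complexity.*** Graph oracle models [14] and tight time complexities under arbitrary worker speeds [15] concern workers that supply gradients for a shared variable. In our model each agent is the only one who can move its block. Progress then depends on how the updates interleave, which is what (1) measures.

***Lower bounds.*** Dragomir, Taylor, d'Aspremont and Bolte [16] showed that relative smoothness does not allow acceleration in general. We recall a recent preprint of Aguirre and Ostrovskii [17] proving this for the entropy. We have not compared constructions and claim no novelty for the synchronous case of Theorem 2. Hiding a chain behind a maximum of affine functions goes back to Nemirovski and Yudin [18]. What is new here is the assignment of chains to covers of an arbitrary schedule.

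***Borrowed tools.*** The identifier ledger and its virtual counter come from [1]. Alternating copies to absorb delay is due to Weinberger and Ordentlich [19]. Mixing with the uniform vector is the fixed-share device of Herbster and Warmuth [20]. Averaging over a fast inner loop resembles gradient sliding [21]. Coversearch specializes the online primal–dual method for paging [22] and for covering with $\ell_q$ objectives [23]. We prove its guarantee directly.

## 8 Conclusion

For convex potentials that are smooth relative to the entropy, we showed that the high-dimensional minimax error of an asynchronous schedule is $1/\Lambda_t$ up to logarithmic factors. A ledger of identifiers suffices to attain it online. It remains open whether the factor $\log^2n$ is needed, and whether the last played profile can enjoy a comparable guarantee.

## References

[1] G. Xiong, G. Yan, S. Wang, J. Li. Straggler-resilient decentralized learning via adaptive asynchronous updates. arXiv:2306.06559, 2023.

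[2] B. Birnbaum, N. Devanur, L. Xiao. Distributed algorithms via gradient descent for Fisher markets. EC, 2011.

[3] H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. Math. Oper. Res., 2017.

[4] H. Lu, R. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim., 2018.

[5] F. Hanzely, P. Richtárik. Fastest rates for stochastic mirror descent methods. Comput. Optim. Appl., 2021.

[6] T. Gao, S. Lu, J. Liu, C. Chu. Randomized Bregman coordinate descent methods for non-Lipschitz optimization. Preprint, 2020.

[7] T. Nan, Y. Gao, C. Kroer. Fast and interpretable dynamics for Fisher markets via block-coordinate updates. AAAI, 2023.

[8] Y. Kolumbus, M. Levy, N. Nisan. Asynchronous proportional response dynamics: convergence in markets with adversarial scheduling. NeurIPS, 2023.

[9] V. Shmyrev. An algorithm for finding equilibrium in the linear exchange model with fixed budgets. J. Appl. Ind. Math., 2009.

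[10] M. Ahookhosh, L. T. K. Hien, N. Gillis, P. Patrinos. Multi-block Bregman proximal alternating linearized minimization and its application to orthogonal nonnegative matrix factorization. Comput. Optim. Appl., 2021.

[11] A. Beck, L. Tetruashvili. On the convergence of block coordinate descent type methods. SIAM J. Optim., 2013.

[12] T. Sun, R. Hannah, W. Yin. Asynchronous coordinate descent under more realistic assumptions. NeurIPS, 2017.

[13] Y. K. Cheung, R. Cole. Amortized analysis of asynchronous price dynamics. ESA, 2018.

[14] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.

[15] A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. ICLR, 2025.

[16] R.-A. Dragomir, A. Taylor, A. d'Aspremont, J. Bolte. Optimal complexity and certification of Bregman first-order methods. Math. Program., 2022.

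[17] J. Aguirre, D. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. Preprint, 2026 (cited from memory; not used in any proof).

[18] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[19] M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. IEEE Trans. Inf. Theory, 2002.

[20] M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.

[21] G. Lan. Gradient sliding for composite optimization. Math. Program., 2016.

[22] N. Bansal, N. Buchbinder, J. Naor. A primal-dual randomized algorithm for weighted paging. J. ACM, 2012.

[23] Y. Azar et al. Online algorithms for covering and packing problems with convex objectives. FOCS, 2016.

[24] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

## A Proofs of Main Results

Throughout, the horizon $t$ is fixed and all intervals are truncated to $[t]$. The auxiliary lemmas are stated and proved in Section A.6.

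### A.1 Proof of Theorem 1

Apply Lemma 1 with $u=x^*$ and $D_i=\mathrm{KL}$. Fix an agent $i$ with $K\le t$ intervals, and abbreviate
$$c_k=c_{i,k},\qquad a_k=\mathrm{KL}(x^*_i,x_{i,k}),\qquad b_k=\mathrm{KL}(x^*_i,z_{i,k}).$$
Put $c_{-1}=c_0=0$.

Every entry of $x_{i,k}$ is at least $B_i/(dt^2)$, so $a_k\le B_i\ln(dt^2)$. Since $x_{i,k+2}\ge(1-\gamma_k)z_{i,k}$ entrywise,
$$a_{k+2}\le b_k+B_i\rho_k,\qquad\text{where }\rho_k=-\ln(1-\gamma_k).$$
Moreover $\sum_{k\ge1}\rho_k=\ln2$, because $\prod_{k\ge1}(1-(k+1)^{-2})=1/2$.

The sequence $c_k$ is nondecreasing and $b_k\ge0$. Therefore
$$\sum_{k\le K}c_k(a_k-b_k)\le\sum_{k\le K}(c_k-c_{k-2})a_k+B_i\sum_{k\le K-2}c_k\rho_k\le c_KB_i\big(2\ln(dt^2)+\ln2\big).$$
Here $c_K=\max_{I\in\mathcal I_i}\alpha(I)$. Summing over $i$, the left side of Theorem 1 is at most $2\ln(2dt^2)$ times the quantity (3). Proposition 1 completes the proof. ∎

### A.2 Proof of Proposition 1

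Let $v_i=(L_i+y_i)/B_i$. Line 1 of Coversearch leaves $v_i$ unchanged, and line 3 does not decrease it. Unless stated otherwise, $v$ denotes the value after step $t$.

*The ledger is a fractional cover.* For $I\in\mathcal I_i$, let $y_I$ be the value of $y_i$ after the last step of $I$. Within an interval $y_i$ does not decrease, and $\sum_iy_i=1$ after every step. Hence $\sum_{I\ni s}y_I\ge1$ for all $s\in[t]$. Also $\sum_{I\in\mathcal I_i}y_I=B_iv_i$. By (1),
$$\|v\|_q\ge\|v\|_\infty\ge\Lambda_t .\tag{4}$$

*Intervals have short clock length.* For $I\in\mathcal I_i$ we have $\alpha(I)=\Phi_i(y_I)$, where $\Phi_i$ uses the record in force during $I$. In that integral, $L_i+r\le B_iv_i$ and $r\le1$. Thus
$$B_i\,\alpha(I)\le v_i^{q-1}\int_0^1\frac{dr}{r+1/n}=v_i^{q-1}\ln(n+1).$$
By Hölder's inequality and $n^{1/q}\le e$,
$$\sum_iB_i\max_{I\in\mathcal I_i}\alpha(I)\le e\ln(n+1)\,\|v\|_q^{q-1}.\tag{5}$$

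*The clock advances enough.* Suppose that line 3 of step $s$ raises the weight of agent $i$ from $y_i$ to $y_i'$. Then $v_i^q/q$ increases by
$$\int_{y_i}^{y_i'}\frac{(L_i+r)^{q-1}}{B_i^q}\,dr=\int_{y_i}^{y_i'}\Big(r+\frac1n\Big)\Phi_i'(r)\,dr\le\Big(y_i'+\frac1n\Big)\alpha_s .$$
These bounds sum over $i$ to $2\alpha_s$. Summing over $s$ gives
$$\|v\|_q^q\le2qA_t .\tag{6}$$
By (5) and (6), the quantity (3) is at most $2e\,q\ln(n+1)/\|v\|_q$. Now use (4). ∎

### A.3 Proof of Corollary 1

Let $y$ attain the minimum in (1). Then
$$\beta([t])\le\sum_Iy_I\,\beta(I)\le\Lambda_t\sum_iB_i\max_{I\in\mathcal I_i}\beta(I),$$
which is (2). Taking $\beta\equiv1$ gives $\Lambda_t\ge t/\sum_iB_iT_i$.

Next take $\beta$ to be the indicator of the last steps of the $K_t$ windows. No interval contains two of these steps, because its owner starts a new interval in every window. This gives $\Lambda_t\ge K_t$.

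If the lengths are exactly $T_i$, the weights $y_I=B_iT_i/\sum_lB_lT_l$ for $I\in\mathcal I_i$ form a fractional cover of value $t/\sum_lB_lT_l$. ∎

### A.4 Proof of Theorem 2

Write $\Lambda=\Lambda_t$.

**Step 1: Integral covers.** Each column of the step–interval incidence matrix has consecutive ones. The matrix is therefore totally unimodular, and the polyhedron of fractional covers has integral vertices [24]. Its recession cone is the nonnegative orthant.

It follows that an optimal $y$ in (1) dominates a convex combination of indicator vectors of inclusion-minimal covers $\pi$ of $[t]$. Let $N_i(\pi)$ be the number of agent $i$'s intervals in $\pi$. By Carathéodory's theorem in $\mathbb R^n$, we may use at most $n+1$ covers, with weights $w_\pi$ that sum to one and satisfy
$$\sum_\pi w_\pi N_i(\pi)\le\Lambda B_i\qquad\text{for all }i.\tag{7}$$
Discard the covers with $w_\pi<1/(4n)$. The remaining weights sum to at least $1/2$.

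Order a remaining cover as $J_1,\dots,J_N$ by right endpoints $e_1<\dots<e_N=t$, and put $e_0=0$. By minimality the left endpoints are in the same order. Hence
$$\{e_{j-1}+1,\dots,e_j\}\subseteq J_j\qquad(j\le N).\tag{8}$$

**Step 2: A random function.** Give this cover $N+1$ *links*. Link $j\le N$ belongs to the owner of $J_j$, and link $N+1$ belongs to the owner of $J_N$. Over all covers there are at most $(n+1)(t+1)\le4nt$ links.

Reserve for each link a separate group of $d'=512n^2t^3$ coordinates in its owner's block. This is possible because $d\ge4nt\,d'$. Independently for each link, choose a uniformly random *hidden coordinate* in its group. Let $u^\pi_j(x)$ be the entry of $x$ at the hidden coordinate of link $j$ of $\pi$.

Let $\psi_\pi$ be the function of Lemma 2 with parameters $N$ and $a_\pi=w_\pi/(2\Lambda)$. Its threshold is $\delta_\pi=a_\pi/(8N)$, which is at least $1/(64nt^2)$ because $\Lambda,N\le t$. Define
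$$f(x)=\frac1{16}\sum_\pi\psi_\pi(u^\pi(x)).$$
Different covers use disjoint coordinates, so $f$ satisfies Assumption 1 by Lemma 2(b).

Agent $i$ owns at most $2N_i(\pi)$ links of $\pi$. By (7), it can afford to place mass $a_\pi$ on every one of its hidden coordinates, for all $\pi$ at once. Lemma 2(c) then gives $f^*\le0$.

**Step 3: An idealized run.** Run the algorithm against a modified oracle. At step $s$, this oracle replaces each $\psi_\pi$ by the truncation $\psi_\pi^{(j)}$ of Lemma 2, where $j$ is determined by $e_{j-1}<s\le e_j$.

In this run, the answers at steps up to $e_{j-1}$ do not depend on the hidden coordinate of link $j$ of $\pi$. Call a link $j\le N$ *bad* if the block held on $J_j$ has mass greater than $\delta_\pi$ at that coordinate. By (8), this block is chosen at a step no later than $e_{j-1}+1$. It is therefore independent of the hidden coordinate.

Call link $N+1$ *bad* if the report $\hat x(t)$ has mass greater than $\delta_\pi$ at its hidden coordinate. No answer depends on that coordinate, so the report is independent of it as well.

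Each block has total mass at most one. By Markov's inequality, each link is bad with probability at most $1/(d'\delta_\pi)\le1/(8nt)$. So with probability at least $1/2$, no link is bad.

**Step 4: The real run.** Couple the two runs by using the same random seed, and suppose that no link is bad. We show by induction on $s$ that the runs coincide.

If the earlier answers agree, both runs play the same $x(s)$. For each $\pi$, take $j$ with $e_{j-1}<s\le e_j$. By (8), $s\in J_j$, so $u^\pi_j(x(s))\le\delta_\pi$. By Lemma 2(a), the real and modified oracles return the same value and gradient.

The reports therefore agree, and $u^\pi_{N+1}(\hat x(t))\le\delta_\pi$ for every $\pi$. By Lemma 2(c),
$$f(\hat x(t))-f^*\ge\frac1{16}\sum_\pi\frac{a_\pi}4\ge\frac1{256\Lambda}.$$
The error is always nonnegative, so its expectation is at least $1/(512\Lambda)$. Some fixed choice of the hidden coordinates attains this bound. ∎

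### A.5 Proof of Theorem 3

Apply Lemma 1 with $c_{i,k}=c_i$. Since $x_{i,k+2}=z_{i,k}$, the sum over $k$ telescopes separately over odd and even $k$. Each of the two sums is at most $c_iD_i(u_i,x_i^0)$. ∎

### A.6 Auxiliary Lemmas

**Lemma 1.** *Let $f$ be convex with $D_f\le\sum_iD_i$. Let $c_{i,k}\ge m_{i,k}$ be positive, and let $z_{i,k}$ minimize $\langle G_{i,k},z\rangle+c_{i,k}D_i(z,x_{i,k})$ over $X_i$. Then for every clock and every feasible $u$,*
$$A_t\big(f(\hat x(t))-f(u)\big)+\sum_{s\le t}\alpha_sD_f(u,x(s))\le\sum_{i,k}c_{i,k}\big[D_i(u_i,x_{i,k})-D_i(u_i,z_{i,k})\big].$$

*Proof.* Let $z(s)$ be the profile whose $i$th block is $z_{i,k}$ when $s\in I_{i,k}$. This profile is used only in the analysis. By the definition of $D_f$,
$$f(z(s))-f(u)+D_f(u,x(s))=\langle\nabla f(x(s)),z(s)-u\rangle+D_f(z(s),x(s)).$$
Bound the last term by $\sum_iD_i(z_i(s),x_i(s))$, multiply by $\alpha_s$, and sum over $s$. Both $x_i(s)$ and $z_i(s)$ are constant on each interval of agent $i$. The right side therefore regroups as
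$$\sum_{i,k}\big[\langle G_{i,k},z_{i,k}-u_i\rangle+m_{i,k}D_i(z_{i,k},x_{i,k})\big].$$
Optimality of $z_{i,k}$ and the three-point identity give
$$\langle G_{i,k},z_{i,k}-u_i\rangle\le c_{i,k}\big[D_i(u_i,x_{i,k})-D_i(u_i,z_{i,k})-D_i(z_{i,k},x_{i,k})\big].$$
Now use $m_{i,k}\le c_{i,k}$. Finally, $\hat x(t)=A_t^{-1}\sum_s\alpha_sz(s)$, so Jensen's inequality applies. ∎

**Lemma 2.** *Let $a>0$, $N\ge1$ and $\delta=a/(8N)$. Put $\theta_j=a\big(1-\frac{j-1}{2N}\big)$ for $j\in[N+1]$, and $\phi(\lambda)=\lambda+\lambda^2/2$. Define*
$$Q(\lambda,u)=\sum_{j=1}^{N+1}\big(\theta_j\lambda_j-u_j\phi(\lambda_j)\big),\qquad\psi(u)=\max_\lambda Q(\lambda,u),$$
*where $\lambda$ ranges over probability vectors. Let $\psi^{(j)}$ be the same maximum over $\lambda$ supported on $[j]$, which depends only on $u_1,\dots,u_j$. These functions are convex, and they are differentiable at every $u\ge0$. For $u\ge0$:*

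*(a) If $u_j\le\delta$, then $\psi$ and $\psi^{(j)}$ have the same value and gradient at $u$.*

*(b) If $u>0$ and $u'\ge0$, then $D_\psi(u',u)\le16\,\mathrm{KL}(u',u)$.*

*(c) If all $u_j\ge a$, then $\psi(u)\le0$. If $u_{N+1}\le\delta$, then $\psi(u)\ge a/4$.*

*Proof.* Each function is a maximum of affine functions of $u$, hence convex. Suppose that $u_j\le\delta$ and $l>j$. Since $\theta_j-\theta_l\ge4\delta$,
$$\frac{\partial Q}{\partial\lambda_j}=\theta_j-u_j(1+\lambda_j)\ge\theta_j-2\delta>\theta_l\ge\frac{\partial Q}{\partial\lambda_l}.$$
Every maximizer therefore has $\lambda_l=0$, since otherwise moving mass from $l$ to $j$ would increase $Q$.

Two maximizers agree wherever $u_j>0$, by strict concavity in those coordinates. Among the coordinates with $u_j=0$, only the first can carry mass, and that mass is fixed by $\sum_j\lambda_j=1$. So the maximizer is unique. By Danskin's theorem, $\psi$ is differentiable with $\partial_j\psi(u)=-\phi(\lambda_j)$. The same argument applies to $\psi^{(j)}$. If $u_j\le\delta$, the two functions share their maximizer, which proves (a).

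For (b), let $\lambda$ and $\lambda'$ be the maximizers at $u$ and $u'$, and put $\xi=\lambda'-\lambda$. The function $Q(\cdot,u')$ is a concave quadratic with Hessian $-\mathrm{diag}(u')$, maximized at $\lambda'$. Hence
$$D_\psi(u',u)=Q(\lambda',u')-Q(\lambda,u')\ge\tfrac12\sum_ju_j'\xi_j^2 .$$
The symmetric inequality holds too. So $S=D_\psi(u',u)+D_\psi(u,u')$ satisfies $S\ge\frac12\sum_j(u_j+u'_j)\xi_j^2$.

Let $V=\sum_j(u_j-u_j')^2/(u_j+u_j')$. Since $\phi$ is 2-Lipschitz on $[0,1]$, the Cauchy–Schwarz inequality gives
$$S=\sum_j(u_j-u_j')\big(\phi(\lambda_j')-\phi(\lambda_j)\big)\le2\sqrt V\sqrt{2S}.$$
Thus $S\le8V$. By Taylor's theorem, the $j$th term of $\mathrm{KL}(u',u)$ is at least $(u_j-u'_j)^2/(2\max\{u_j,u_j'\})$. So $V\le2\,\mathrm{KL}(u',u)$, and (b) follows from $D_\psi(u',u)\le S$.

For (c), if all $u_j\ge a\ge\theta_j$, every term of $Q$ is nonpositive. If $u_{N+1}\le\delta$, placing all of $\lambda$ on link $N+1$ gives $\psi(u)\ge a/2-3\delta/2\ge a/4$. ∎
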